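# THE RATIO OF AMP MARKOV EQUIVALENCE CLASSES TO CHAIN GRAPHS

Claude

*Autonomous unpublished manuscript*

Andersson and Perlman represented each AMP Markov equivalence class of chain graphs by an essential graph, and asked for the ratio $r_n$ of classes to chain graphs on $n$ labelled vertices. It is shown here that $r_n$ converges geometrically to a limit in $(0,1)$. More generally, if each edge carries a weight $w$ with $1/n\le w\le n$, the weighted ratio satisfies $\log(1/r_n(w))\asymp w+1/w$. The leading constant is determined as $w\to0$ and as $w\to\infty$ in this range. The weighted mean size of a class is superexponential in $n$ exactly when $w/n\to\infty$. The sparse result is new for acyclic digraphs as well: their ratio is $\exp\{-(0.0809\ldots+o(1))/w\}$ when $w\to0$ and $nw\ge1$.

**1. Introduction.** Several chain graphs (CGs) may specify the same statistical model. For the Markov property of Andersson, Madigan and Perlman (AMP) [1], Andersson and Perlman [2] found a canonical member of each Markov equivalence class, its *essential graph*, so that model search could range over classes instead of graphs. One class can have more than $n!$ members. The overall reduction, however, is measured by the ratio $r_n$ of classes to CGs, whose determination is among the problems listed in Section 6 of [2].

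For acyclic digraphs (ADGs), Gillispie and Perlman [7] computed the corresponding ratio for $n\le10$, and Schmid and Sly [12] proved that it has a positive limit. Steinsky [15] found the asymptotic numbers of CGs and of one-member ADG classes. The number of AMP classes was studied computationally by Sonntag and Peña [13].

These counts are dominated by graphs with about $n^2/4$ edges, whereas model selection usually penalizes edges. Jahn, Eberhardt and Schulman [8] therefore considered an ADG drawn with probability proportional to $w^{|G|}$, where $|G|$ is the number of edges and $w=p/(1-p)$. For $6/n\le p=o(1/\log n)$ they showed that, with probability tending to one, its class has size at least $\exp\{c/(p\log^2p)\}$. Engel and Schmid [6] treat preferential attachment ADGs.

This paper studies the weighted ratio. Let $N_n(w)$ be the sum of $w^{|G|}$ over the CGs on $[n]=\{1,\dots,n\}$, let $E_n(w)$ be the same sum over the AMP essential graphs, and set
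$$r_n(w)=E_n(w)/N_n(w).$$
Thus $r_n=r_n(1)$, and $1/r_n(w)$ is the mean size of a class drawn with weight $w$ per edge. We prove that, as $n\to\infty$,

$$\log\frac1{r_n(w)}=\begin{cases}(\gamma(\lambda)+o(1))/w,& w\to0,\ nw\to\lambda\in(0,\infty],\\[2pt] \log(1/r(w))+o(1),& w\text{ fixed},\\[2pt] (\beta(\lambda)+o(1))\,w,& w\to\infty,\ n/w\to\lambda\in(0,\infty].\end{cases}$$

Here $0<r(w)<1$, and the functions $\gamma$ and $\beta$ are explicit, positive and finite. Numerically, $\gamma(\infty)\approx0.28$ and $\beta(\infty)\approx0.74$; these decimals are not used in the proofs. When $1/n\ll w\ll n$ the ratio is $e^{-o(n)}$, so the exponential growth rates of $E_n$ and $N_n$ do not suffice to find it.

Section 3 gives an exact recurrence for $E_n(w)$. The three regimes are treated in Theorems 4.1, 5.1 and 6.1. The same method gives the sharp constant for sparse ADGs (Theorem 5.2) and removes the factor $\log^2p$ from the bound of [8]. This and other consequences appear in Section 7.

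**2. Graphical terminology.** Terminology follows [2], and all graphs are labelled. A *triplex* $(\{a,c\},b)$ is an induced subgraph $a\to b\leftarrow c$ (an immorality), or $a\to b-c$ or $a-b\leftarrow c$ (a flag). Neighbors are vertices joined by a line. An *orphan* has no parent, and a *leaf* has exactly one neighbor. A line is *strong* if it is a line in every member of the class, and *weak* if it occurs as an arrow in both directions.

DEFINITION 2.1. The *block* of a chain component $\xi$ is the undirected graph $G_\xi$ together with the sets $\mathrm{pa}(v)$, $v\in\xi$. The block is

- *weak* if $G_\xi$ is chordal and all these parent sets coincide;
- *flat* if it is weak and complete;
- *prime* if there is no nonempty connected $\kappa\subsetneq\xi$ whose set $\alpha$ of neighbors in $\xi\setminus\kappa$ is complete and satisfies $a-v\in G$ and $\mathrm{pa}(a)\subseteq\mathrm{pa}(v)$ for all $a\in\alpha$, $v\in\kappa$.

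Primality is property S′ of [2]; related splitting and merging operations are studied in [11]. A singleton is both flat and prime. A larger weak block has a simplicial vertex, so it is not prime. The following facts are immediate from the definition.

1. A block whose parent sets are pairwise incomparable is prime.
2. In a prime block, no leaf $v$ has a neighbor $a$ with $\mathrm{pa}(a)\subseteq\mathrm{pa}(v)$.
3. For a tree, the condition in 2 is also sufficient, since the absence of triangles forces $|\kappa|=|\alpha|=1$.

We use these known results ([1]; [2], Theorems 3.1 and 3.2, Lemmas 3.2, 3.3 and 5.2, and Proposition 4.1(a)).

THEOREM 2.1. *Two CGs are AMP Markov equivalent iff their skeletons and triplexes agree. The essential graph $\mathcal G^*$ of a class $\mathcal G$ belongs to $\mathcal G$, and none of its arrows is reversed in any member. Each block of $\mathcal G^*$ is either weak with all its lines weak, or prime with all its lines strong.*

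Throughout, $y=1+w$, $p=w/y$ and $\omega=\log y$. The positive constants $c$, $C$ and $\theta<1$ may change from line to line.

**3. An exact count of AMP essential graphs.**

LEMMA 3.1. *Let $G\in\mathcal G$.*

(a) *If $\xi$ is a weak block of $G$, replacing $G_\xi$ by a triplex-free CG with the same skeleton gives a member of $\mathcal G$.*

(b) *The lines of a weak block of $G$ are weak, and those of a prime block are strong.*

(c) *If every block of $G$ is weak or prime, then $G$ differs from $\mathcal G^*$ only inside weak blocks of $\mathcal G^*$.*

PROOF. (a) A new semi-directed cycle would have to leave $\xi$, so it would already be semi-directed in $G$. An outside parent of one vertex of $\xi$ is adjacent to all of $\xi$, so no triplex changes.

(b) A chordal graph has a perfect orientation starting at any vertex, so the first claim follows from (a).

Suppose that $\xi$ is prime and some $G'\in\mathcal G$ has an arrow inside $\xi$. Let $\kappa$ be a terminal chain component of $G'_\xi$, and $\alpha$ its set of parents there. As $G'_\xi$ has no triplex, $\alpha$ is complete and completely joined to $\kappa$. By primality there are $a\in\alpha$, $v\in\kappa$ and a flag $t\to a-v$ in $G$. This triplex is absent from $G'$, where $a\to v$, a contradiction.

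(c) By (b), every line of $G$ is a line of $\mathcal G^*$. Hence $G$ contains all arrows of $\mathcal G^*$, as well as all its strong lines. □

In particular every class has a member with only prime blocks: orient the weak blocks of $\mathcal G^*$ perfectly.

A weak block $\xi$ *hangs from* a weak block $\xi'$ if $\mathrm{pa}(\xi)=\mathrm{pa}(\xi')\cup\alpha$ for some nonempty complete $\alpha\subseteq\xi'$. The next lemma is a form of the sufficiency part of Theorem 5.1 in [2].

LEMMA 3.2. *If every block of a CG $G$ is weak or prime, and no weak block hangs from another, then $G$ is an essential graph.*

PROOF. Otherwise, by Lemma 3.1(c), $G$ has an arrow inside a weak block $A$ of $\mathcal G^*$. The blocks of $G$ inside $A$ are weak by Lemma 3.1(b). Let $\xi$ be a minimal one among those with a parent in $A$. Since $G_A$ has no triplex, these parents form a complete set. By minimality they lie in blocks with no parent in $A$, hence in a single such block $\xi'$. Then $\xi$ hangs from $\xi'$. □

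LEMMA 3.3. *Let $\Gamma$ be a chordal graph with $k$ vertices. Consider the triplex-free CGs with skeleton $\Gamma$ whose chain components are complete, and give one with $l$ components the sign $(-1)^{k-l}$. These signs sum to $1$.*

PROOF. Let $v$ be simplicial, with neighborhood $B$. By induction it suffices to show that the extensions of each such CG on $\Gamma-v$ have relative signs summing to $1$.

The given CG induces an ordered partition $B_1,\dots,B_q$ of the complete set $B$. An extension places $v$ in one of the $q+1$ gaps or inside some $B_i$. Each placement is adicyclic, because a cycle through $v$ can be shortened across $B$.

Call $B_i$ *closed* if all parents and neighbors of its vertices lie in $B$. A gap is permitted iff every later part is closed. Placement inside $B_i$ is permitted iff $B_i$ and every later part are closed. If the final run of closed parts has length $j$, there are $j+1$ extensions that keep the sign and $j$ that change it. □

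For a block with $k$ vertices, let $\mu=1$ if it is prime, $\mu=(-1)^{k-1}$ if it is flat, and $\mu=0$ otherwise. Let $\mu(G)$ be the product over the blocks of $G$. Let $a_k(m)$ be the sum of $\mu\,w^{\text{lines}+\text{incoming arrows}}$ over the blocks on $k$ given vertices with parents among $m$ others.

THEOREM 3.1. *Every AMP Markov equivalence class satisfies $\sum_{G\in\mathcal G}\mu(G)=1$. Consequently, with $E_0=1$, the following identity of formal series determines $E_n(w)$:*
$$\sum_{m\ge0}E_m(w)\frac{t^m}{m!}\exp\Big\{-\sum_{k\ge1}a_k(m)\frac{t^k}{k!}\Big\}=1.\tag{3.1}$$

PROOF. By Lemma 3.1, the members with $\mu\ne0$ are exactly those obtained by replacing each weak block of $\mathcal G^*$ by a CG of the kind in Lemma 3.3. Their signs sum to a product of ones.

For (3.1), apply Robinson's inclusion–exclusion [10]. Sum $(-1)^{|\mathcal T|}\mu(G)w^{|G|}$ over all CGs $G$ on $[n]$ and all sets $\mathcal T$ of terminal blocks of $G$. The sum vanishes for $n\ge1$. Grouping by the number $m$ of vertices outside $\mathcal T$ gives (3.1). □

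For $w=1$ we have $a_1(m)=2^m$ and $a_2(m)=4^m-2\cdot3^m$. Also $a_3(m)=1,5,61$ for $m=0,1,2$, $a_4(m)=2,80$ for $m=0,1$, and $a_5(0)=53$. Hence $E_1,\dots,E_5$ are $1,2,11,224,14869$, while $N_1,\dots,N_5$ are $1,4,50,1688,142624$.

**4. The ratio at a fixed edge weight.** Let $\mathbb P$ give the CG $G$ on $[n]$ probability $w^{|G|}/N_n(w)$. Then
$$r_n(w)=\mathbb P(G\text{ is essential})=\mathbb E\,\mu(G).$$

We encode $G$ by a walk, combining topological sorting [9] with a breadth-first queue as in [14]. At time $0$, the parentless blocks enter a first-in, first-out queue. At time $j\ge1$ its first vertex $v_j$ leaves. Then every remaining block whose parents all lie in $\{v_1,\dots,v_j\}$ enters. The vertices entering at time $j$ form *batch* $j$, and $i$ is the *position* of $v_i$.

Within a batch, vertices enter in order of their labels, with one exception. In batch $0$ the tree blocks come first, in a canonical order in which each vertex has at most one earlier neighbor.

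Let $k_j$ be the size of batch $j$, and define the *height* $h_j=k_0+\dots+k_j-j-1$. By adicyclicity, $h_j\ge0$ for $j<n$, and $h_{n-1}=0$. Let $P_k$ be the probability that a random graph on $k$ vertices with edge probability $p$ is connected, and put
$$\pi(h,k)=P_{k+1}\,y^{-kh}/k!.$$

LEMMA 4.1. *The CGs with a given walk have total weight*
$$n!\,y^{\binom n2}\ \frac1{k_0!}\prod_{j=1}^{n-1}\pi(h_{j-1},k_j).\tag{4.1}$$
*Given the walk, the sets $\mathrm{pa}(v)\setminus\{v_j\}$, for $v$ in batch $j\ge1$, are independent as sets of positions. Each contains each of $v_1,\dots,v_{j-1}$ independently with probability $p$.*

PROOF. After division by $y^{\binom n2}$, an edge has weight $p$ and a nonedge has weight $1-p=1/y$. Labels are assigned to batches in $n!/\prod k_j!$ ways. Batch $0$ is an arbitrary undirected graph.

For $j\ge1$, the lines of batch $j$ and the arrows into it from $v_j$ form a connected graph on $k_j+1$ vertices. The batch has no edge to the $h_{j-1}$ waiting vertices, and its arrows from $v_1,\dots,v_{j-1}$ are arbitrary. Conversely, all such choices produce a CG with the given walk. □

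The *$m$-stage* of $G$ is the subgraph on batches $0,\dots,m-1$, relabelled in increasing order. It has $m+h$ vertices, where $h=h_{m-1}$ is its *height*. For a set $\mathcal S$ of CGs on $[N]$, write
$$\|\mathcal S\|=\sum_{G\in\mathcal S}w^{|G|}/N!,$$
and call $\|\mathcal S\|y^{-\binom N2}$ its *normalized weight*. By the preceding proof, the CGs on $[n]$ whose $m$-stage lies in a set $\mathcal S$ of stages of height $h$ have $\|\cdot\|=\|\mathcal S\|Z(m,h)$, where $Z$ does not depend on $\mathcal S$.

Call batch $j\ge1$ *generic* if its sets $\mathrm{pa}(v)\setminus\{v_j\}$ are pairwise incomparable and differ from $\mathrm{pa}(v_j)$. Call an $m$-stage *safe* if it satisfies the hypothesis of Lemma 3.2 and its nonsingleton weak blocks occupy positions below $m$. A block of batch $j$ can hang only from the block containing $v_j$. Therefore
$$\text{a CG with a safe stage and only generic batches after it is essential.}\tag{4.2}$$

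The returns to height $0$ cut the walk, and the graph, into *excursions*. They play the part of the regeneration layers in [12]. Let $u_N$ be the total $\pi$-weight of the nonnegative walks of length $N$ from $0$ to $0$. Let $i_N$ be that of the single excursions, and $I(z)=\sum i_Nz^N$. Put $\hat N_n=N_n/(n!\,y^{\binom n2})$.

LEMMA 4.2. *Fix $w_0>0$. The following hold uniformly for $w\ge w_0$.*

(a) *There are $\rho,A,A'\in[c,C]$ with $I(\rho)=1$ such that $u_N\rho^N=A+O(\theta^N)$ and $\hat N_n\rho^n=A'+O(\theta^n)$. Both sequences are bounded away from zero.*

(b) *Given the past, an excursion has length $\ell$ with probability at most $C\theta^\ell$. If it starts at time $a\ge1$, it contains a nongeneric batch with probability at most $C\eta^a$, where $\eta=1-p(1-p)$.*

PROOF. (a) The sequence $u_N$ is supermultiplicative and $p^N\le u_N\le4^N$. Hence $\rho^{-1}=\lim u_N^{1/N}$ exists and $u_N\le\rho^{-N}$. Also $P_k\ge c$ for all $k$.

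An excursion of length $N\ge2$ starts with a batch of size $k\ge2$. Reduce this size by one and delete the last step. This injection produces a walk counted by $u_{N-1}$, and the old weight is at most $Cy^{-(N-k)}$ times the new. Treating $k>N/2$ separately gives
$$i_N\le Cy^{-N/2}u_{N-1}+4^N/\lceil N/2\rceil!.$$
Thus $i_N\rho^N\le C\theta^N$. Since $\sum u_Nz^N=1/(1-I(z))$ has radius $\rho$, it follows that $I(\rho)=1$.

We now use Kendall's renewal theorem in its uniform form [3]. If a distribution on the positive integers has mass at least $c$ at $1$ and at most $C\theta^N$ at $N$, its renewal sequence converges geometrically to the reciprocal of its mean, with constants depending only on $c,C,\theta$. This proves the claim for $u_N$. By (4.1), the weights of the first excursion lie between $i_N$ and $Ci_N$, so the claim for $\hat N_n$ follows by convolution.

(b) For $a\ge1$ the probability of length $\ell$ is $i_\ell u_{n-a-\ell}/u_{n-a}\le C\theta^\ell$, and the first excursion is similar. Given the walk, genericity can fail in at most $\ell^2$ ways. By Lemma 4.1, each has probability at most $\eta^{a-1}$. □

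THEOREM 4.1. *There is a continuous function $r:(0,\infty)\to(0,1)$ such that $r_n(w)=r(w)+O(\theta^n)$, with $\theta<1$, uniformly on each compact subset of $(0,\infty)$.*

PROOF. Stop at the first $m\ge n/4$ for which the $m$-stage has height $0$. By Lemma 4.2(b), with probability $1-O(\theta^n)$ we have $m\le n/2$ and all later batches are generic. In that event $\mu(G)$ equals $\mu$ of the stage.

Let $s_m$ be the normalized weight of the stages stopped at $m$, each multiplied by its value of $\mu$. Then $|s_m|\le\hat N_m$, and for $n'\in\{n,n+1\}$,
$$r_{n'}(w)=\sum_{n/4\le m\le n/2}s_m\frac{u_{n'-m}}{\hat N_{n'}}+O(\theta^n)=\frac A{A'}\sum_{n/4\le m\le n/2}s_m\rho^m+O(\theta^n).$$
So $r_{n+1}-r_n=O(\theta^n)$, which gives convergence and continuity.

For fixed $m$, the edgeless graph on $m$ vertices is a safe $m$-stage whose probability is bounded away from zero. If $m$ is large, all later batches are generic with conditional probability at least $1/2$. Thus $r(w)>0$ by (4.2).

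Finally, with probability bounded away from zero the $2$-stage is a single line, and the class then has at least three members. Since $r_n(w)$ is the expected reciprocal of the class size, $r(w)<1$. □

**5. The ratio for sparse chain graphs.** In this section $w\to0$. We first define the rate $\gamma$, then estimate the weight of the stages from above and below, and finally show that the late batches hardly affect the ratio.

Let $T(z)=\sum k^{k-1}z^k/k!$ and $U=T-T^2/2$ be the exponential generating functions of rooted and unrooted trees, so $T=ze^T$ and $U'=e^T$. For $s\ge0$ and real $\sigma$ put
$$b=e^\sigma,\qquad x=be^s,\qquad g=x-b(1-e^{-x}),\qquad \Psi(s,\sigma)=U(g),\tag{5.1}$$
on the region $\Omega=\{x<1,\ g<1/e\}$. The subscripts $s$ and $\sigma$ denote partial derivatives, and $T$ abbreviates $T(g)$. With $d=xbe^{-x}$,
$$g_s=x-d,\quad g_\sigma=g-d,\quad g_{s\sigma}=x-(2-x)d,\quad \Psi_{s\sigma}=e^Tg_{s\sigma}+\frac{e^{2T}g_sg_\sigma}{1-T}.\tag{5.2}$$
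Since $g\ge xe^{-x}$, we have $x\le T$ and $d\le bg$. Also $g_s\ge g$. Hence $g_{s\sigma}\ge g_\sigma\ge(1-b)g>0$, and
$$\Psi_{s\sigma}\ge(1-b)\,T/(1-T).\tag{5.3}$$

The variables have the following meaning. Suppose that $j$ vertices are available as parents, $s=j\omega$, and each vertex of a block receives a factor $b/w$. Summing over parent sets, a tree block then has weight $1/w$ times $b$ for each orphan and $x-b$ for each other vertex. Call a block *admissible* if no leaf has an orphan as its neighbor. Prime blocks are admissible.

LEMMA 5.1. *With these vertex weights, the admissible trees have exponential generating function $\Psi+b^2/2$. The admissible rooted trees, in which the root is never regarded as a leaf, have generating function $T$. Both series converge on $\Omega$.*

PROOF. Apply inclusion–exclusion to sets of leaves that have an orphan neighbor. Deleting the marked leaves gives an arbitrary tree in which each orphan has the extra factor $e^{-x}$. The vertex weight becomes $x-b+be^{-x}=g$. The only exception is the unrooted tree of two orphans with both marked, which contributes $b^2/2$.

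After scaling $(x,b)$ by $z$, the closed forms are analytic along $0\le z\le1$, because $g_\sigma>0$. The series have nonnegative coefficients, so they converge by Pringsheim's theorem. □

A tree with $k$ vertices, of which $i$ are neighbors of leaves, contributes $e^{k\sigma}e^{(k-i)s}(e^s-1)^i/k!$. Thus every partial derivative of $\Psi+b^2/2$ is a sum of nonnegative terms, the first being $x$.

LEMMA 5.2. *The equations $\Psi_\sigma=s$, $\Psi_{s\sigma}=1$ have exactly one solution $(\lambda_c,\sigma_c)$ in $\Omega$ with $b<1/3$. For each $\lambda>0$, a function $\sigma(s)$, called the profile, is defined as follows.*

- *If $\lambda<\lambda_c$, it is constant on $[0,\lambda]$ and equals the root $\sigma<\sigma_c$ of $\Psi_\sigma(\lambda,\sigma)=\lambda$.*
- *If $\lambda\ge\lambda_c$, it equals $\sigma_c$ on $[0,\lambda_c]$ and solves $\Psi_{s\sigma}(s,\sigma)=1$ on $[\lambda_c,\infty)$.*

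*The profile has these properties.*

R1: *$\chi(s)=\Psi_\sigma(s,\sigma(0))-s$ decreases to $0$ on $[0,\lambda\wedge\lambda_c]$.*

R2: *$b\le1/3$ and $x\le T\le3/5$.*

R3: *For $s\ge\lambda_c$, the profile is Lipschitz, $x$ is nonincreasing, and $x=\frac12e^{-1/2}+O(e^{-s})$.*

PROOF. Fix $b\le1/3$. At $s=0$ we have $\Psi_{s\sigma}=b(1+b)e^b-2b^2<1$, and $\Psi_{s\sigma}$ increases with $s$. While it is at most $1$, (5.3) gives $x\le T\le3/5$. Hence it reaches $1$ inside $\Omega$, at a point $s^*(b)$ that decreases with $b$.

By (5.2), $\Psi_{s\sigma}$ decreases with $b$ when $x$ is fixed. So the value of $x$ at $s^*(b)$ increases with $b$. By the implicit function theorem this value is analytic in $b$, also at $b=0$, where $T=1/2$. This gives R3, and $s^*(b)\to\infty$ as $b\to0$.

The convex function $s\mapsto\Psi_\sigma-s$ is smallest at $s^*(b)$. Its minimum increases strictly with $b$, since $\Psi_{\sigma\sigma}\ge b-2b^2>0$. The minimum tends to $-\infty$ as $b\to0$, since $\Psi_\sigma\le T$. It is positive for $b=1/3$, because trees with at most three vertices already give
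$$\Psi_\sigma\ge\frac x3+\frac{x^2}2+\frac{3x^3}2\ge\frac{47x}{24}-\frac12>\log3x=s.$$
So the minimum vanishes for exactly one $b$, and this defines $(\lambda_c,\sigma_c)$.

For $\lambda<\lambda_c$, the function $\Psi_\sigma(\lambda,\sigma)-\lambda$ increases from $-\lambda$ to a positive value as $\sigma$ increases to $\sigma_c$, so it has one root. In both cases $\lambda\wedge\lambda_c\le s^*(b)$ on the constant part of the profile. This yields R1 and R2. □

Numerically, $\lambda_c\approx0.415$. Put $\chi=0$ beyond $\lambda_c$, so that $\chi'=\Psi_{s\sigma}-1$ along the whole profile. Define
$$f_1(\lambda)=\Psi(0,\sigma(0))+\int_0^\lambda\big[\Psi_s(s,\sigma(s))-\sigma(s)\big]\,ds.\tag{5.4}$$

To count all CGs, replace $g$ by $x$ in (5.1). Then $\lambda_c=1/2$. The profile is $b=\lambda e^{-2\lambda}$ for $\lambda\le1/2$, and $b(s)=\frac12e^{-1/2-\max(s,1/2)}$ otherwise. It satisfies R1–R3, and (5.4) becomes
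$$f_0(\lambda)=\begin{cases}\lambda-\lambda\log\lambda+\frac32\lambda^2,&\lambda\le\frac12,\\ \lambda(1+\log2)+\frac12\lambda^2+\frac14,&\lambda\ge\frac12.\end{cases}$$

LEMMA 5.3. *The continuous function $\gamma=f_0-f_1$ is positive, and $\gamma(\lambda)=\gamma(\infty)+O(e^{-\lambda})$ with $0<\gamma(\infty)<\infty$.*

PROOF. By R3, $\gamma'(\lambda)=O(e^{-\lambda})$ for large $\lambda$.

Let $\sigma^0$ be the profile for all CGs, and $\delta=\sigma^0-\sigma$. By convexity in $\sigma$, substituting $\sigma^0$ into the right side of (5.4) increases it by at least
$$\chi(0)\delta(0)+\int_0^\lambda\chi'\delta\,ds=-\int_0^\lambda\chi\,d\sigma^0\ge0.$$
Since $\Psi_s=e^{T(g)}g_s\le T(x)$, it follows that $\gamma(\lambda)\ge U(b)-(b-b^2/2)\ge b^2$, where $b=e^{\sigma^0(0)}$. For $\lambda\ge1/2$ this bound equals $1/(4e^2)$. □

The next bound will show that blocks containing cycles contribute little, however large they are.

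LEMMA 5.4. *Let $Q_\ell$ be the total weight of the undirected graphs on $[\ell]$ with minimum degree at least $2$. For $w\le1$,*
$$Q_\ell/(\ell!\,w^\ell)\le C\sqrt\ell\,e^{\ell/2}y^{\binom\ell2}.$$

PROOF. Put $a=w\ell$. If $a\ge2$, use $Q_\ell\le y^{\binom\ell2}$ and $\ell!\ge(\ell/e)^\ell$.

Let $a<2$. By the pairing model [4], at most $(2m-1)!!/\prod d_i!$ graphs have degrees $d_1,\dots,d_\ell$ with sum $2m$. Hence $Q_\ell\le\mathbb E\,\phi(\sqrt w\,X)^\ell$, where $X$ is standard normal and $\phi(u)=e^u-1-u$. Therefore
$$\frac{Q_\ell}{\ell!\,w^\ell}\le\frac C{\sqrt w}\int_0^\infty J(u)^\ell\,du,\qquad J(u)=\frac ea\,\phi(u)\,e^{-u^2/(2a)}.$$
Here $\int_0^\infty J\le C\sqrt a$ and $e^{a\ell/2}\le Cy^{\binom\ell2}$. So it suffices to prove $J(u)e^{-a/2}\le\sqrt e$.

As a function of $a>0$, the left side is largest at the root $a_0$ of $a_0^2+2a_0=u^2$, where it equals $\phi(u)e^{-a_0}/a_0$. Note that $u<a_0+1$. If $u\ge4$, this value is at most $e/3$.

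The function $2\phi(u)/u^2=2\int_0^1(1-v)e^{uv}dv$ is log-convex. It is at most $e^{u/2}$ at $u=0$ and $u=4$, hence on $[0,4]$. There the value is at most $(1+a_0/2)e^{u/2-a_0}\le\sqrt e$. □

Call a CG *reduced* if, with $F$ the union of its parentless tree blocks, all other blocks are prime and no singleton block has a vertex of $F$ as its only parent.

Every class has a reduced member. Start from a member with only prime blocks. Let $F$ be the smallest set that contains every orphan singleton block and every singleton block whose only parent is in $F$. Replace the arrows of this rooted forest by lines. By Lemma 3.1(a), the class is unchanged.

Now fix $\lambda_0>0$. For $m\omega\ge\lambda_0$, use the profile for $\lambda=m\omega$ and put
$$\Phi_m^i=w^m\exp\{f_i(m\omega)/\omega\},\qquad i=0,1.$$
Write $b_j,x_j,T_j$ for the values along the profile at $s=j\omega$, and $t_j=b_j/w$. The sequence $t_j$ is nonincreasing. Below, $o(m)$ is at most $m$ times a quantity that tends to zero with $w$, uniformly in $m$.

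Fix also $L\ge3$ and $0<\varepsilon\le1$, and put $M=\lceil L/\omega\rceil$ and $H=\lceil\varepsilon/\omega\rceil$. A CG *stops at* $(m,h)$ if $m$ is the first index $\ge M$ with $h_{m-1}\le H$, and $h_{m-1}=h$. The constants in $O(H)$ and $c\varepsilon$ below do not depend on $L$ or $\varepsilon$.

LEMMA 5.5. (a) *The reduced CGs on $[m]$ have $\|\cdot\|\le\Phi^1_me^{o(m)}$.*

(b) *The $m$-stages of the reduced CGs that stop at $(m,h)$ have*
$$\|\cdot\|\le\Phi_m^1(wy^m)^h\exp\{o(m)+O(H)-c\varepsilon(m-M)\}.$$
*The same bounds hold for all CGs, with $\Phi_m^0$ in place of $\Phi_m^1$.*

PROOF. Give the vertex in position $i$ the factor $t_i$. This multiplies the total by $\prod_{i=1}^{m+h}t_i$, with $h=0$ in (a). A block of size $k$ in batch $j$ receives at most $t_{j+1}\cdots t_{j+k}$. Let $B_j$ be the exponential generating sum of the admissible blocks that can enter at time $j$, with these factors. Summing over batch $j$ contributes at most $e^{B_j}$.

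For $j\ge1$ and $\sigma=\sigma(j\omega)$, Lemma 5.1 shows that trees contribute to $B_j$ at most
$$w^{-1}\big[\Psi(j\omega,\sigma)-\Psi((j-1)\omega,\sigma)\big]\le\Psi_s(j\omega,\sigma).$$

Any other block consists of a core with $\ell$ vertices and minimum degree at least $2$, with a rooted tree attached at each core vertex. If $\bar x_j=\max_{i\ge j}x_i$, then
$$t_{j+1}\cdots t_{j+k}\le t_j^k(\bar x_j/x_j)^\ell y^{-\binom\ell2}.$$
The ratio $T/x=e^Tg/x$ increases with $x$ when $b$ is fixed, so R2 and R3 give $T_j\bar x_j/x_j\le3/5$. For $j\ge1$, the requirement that $v_j$ be a parent replaces $T_j^\ell$ by
$$T_j^\ell-\big(T_j(1-O(w))\big)^\ell=O(w\ell)\,T_j^\ell.$$
By Lemma 5.4, and because $\frac35\sqrt e<1$, these blocks contribute at most
$$O(w)\sum_\ell\ell^{3/2}\big(\tfrac35\sqrt e\big)^\ell=O(w).$$
At time $0$ they contribute $O(1)$.

It remains to sum over the forest $F$, which occupies positions $1,\dots,\nu$. For $1\le j\le\nu$, the singleton with parent set $\{v_j\}$ is forbidden, and this lowers $B_j$ by $b_j$. Assign the resulting factor $e^{-b_j}$ to $v_j$. (At most $h+1$ of these factors are missing, namely those with $j\ge m$.) Since $b_je^{-b_j}\le b_0e^{-b_0}$, the sum over forests is at most
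$$\exp\{U(b_0e^{-b_0})/w\}=\exp\{\Psi(0,\sigma(0))/w\}.$$
Dividing by $\prod t_i$ and replacing sums by integrals proves (a).

In (b), more than $H$ vertices are waiting when batch $j$ enters, for each $M\le j<m$. By R3, each of its vertices therefore receives a further factor $y^{-H}\le e^{-\varepsilon}$. The permitted singletons contribute at least $c$ to $B_j$, so the exponent falls by at least $c\varepsilon$ for each such $j$. Finally, $\prod_{i=m+1}^{m+h}t_i^{-1}=(wy^m)^he^{O(H)}$.

For all CGs, omit admissibility and the forbidden singletons. The trees of batch $0$ then contribute $\exp\{U(b_0)/w\}$. □

LEMMA 5.6. *Let $h=0$, or let $m\ge M$ and $h\le H$. The safe $m$-stages of height $h$ have*
$$\|\cdot\|\ge\Phi_m^1(wy^m)^h\exp\{-o(m)-O(h)\}.$$
*The same bound holds for all $m$-stages of height $h$, with $\Phi_m^0$.*

PROOF. First let $h=0$. Fix a small $\delta>0$. By R2 and Lemma 5.1, there is a $K$ such that trees with more than $K$ vertices contribute less than $\delta$ to $\Psi_{s\sigma}$ along every profile, and less than $\delta$ to $T(b_0e^{-b_0})$.

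We use a consequence of Stirling's formula. If $0\le\Lambda_k\le C\ell$, $\Lambda_1\ge c\ell$ and $N=\sum_{k\le K}k\Lambda_k+O(\delta\ell)$, then as $\ell\to\infty$,
$$[z^N]\exp\sum_{k\le K}\Lambda_kz^k\ge\exp\Big\{\sum_{k\le K}\Lambda_k-O(\delta\ell)-o(\ell)\Big\}.\tag{5.5}$$
To see this, keep only the term with $\lfloor\Lambda_k\rfloor$ factors $\Lambda_kz^k$ for each $k\ge2$.

Give each vertex of batch $j$ the factor $t_j$. Let batch $0$ be a forest $F$ on $\nu=\lfloor b_0/w\rfloor$ vertices. Applying (5.5) to $U(b_0e^{-b_0}z)/w$ shows that this batch contributes at least
$$\exp\{b_0\nu+(\Psi(0,\sigma(0))-O(\delta))/w\}.$$
The profile is constant up to time $\nu$, because $b_0e^s-b_0^2-s>0$ for $s\le b_0$, and this expression is a lower bound for $\Psi_\sigma(s,\sigma(0))-s$.

At times $j\ge1$, allow only prime trees with at most $K$ vertices, and exclude hanging singletons. The resulting stage is safe. The two exclusions have the following costs.

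- An admissible tree that is not prime has neighbors $a,v$ with $\varnothing\ne\mathrm{pa}(a)\subseteq\mathrm{pa}(v)$. Among trees with at most $K$ vertices this has probability $O_K(p)$.
- A hanging singleton has parent set $\{v_j\}$ with $j\le\nu$, or at most one other possible parent set, of size at least $2$. This follows from the order chosen on $F$. These singletons have weight $b_0\mathbf 1_{j\le\nu}+O(w)$.

Thus, whatever the earlier batches are, the allowed blocks of size $k$ have weight at least the $k$-vertex term of $\Psi_s(j\omega,\sigma(j\omega))$, minus $b_0\mathbf 1_{k=1,\,j\le\nu}$, minus $O_K(w)$.

Divide time into windows. The first is $[1,\nu-1]$, and the others have length $\ell=\lfloor w^{-1/2}\rfloor$. At the end $j$ of each window prescribe
$$h_j=\lfloor\chi(j\omega)/\omega\rfloor+\ell.$$
Heights are then automatically nonnegative. Since $\chi(0)=b_0-b_0^2$ and $\chi'=\Psi_{s\sigma}-1$, the number of vertices prescribed for a window $W$ is
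$$\sum_{j\in W}(\Psi_{s\sigma}-b_0\mathbf 1_{j\le\nu})+o(|W|).$$
In each window the singletons have total weight at least $c|W|$. By (5.5), the window contributes at least
$$\exp\Big\{\sum_{j\in W}(\Psi_s-b_0\mathbf 1_{j\le\nu})-O(\delta|W|)\Big\}.$$

End with the last window after which at most $m$ vertices have entered. The function $s+\chi(s)$ has derivative at least $c$ and equals $\lambda$ at $s=\lambda$. So only $O(\ell)$ vertices and $O(\ell)$ steps remain. Let the missing vertices enter at the next step as nonhanging singletons, at a cost $e^{-O(\ell\log\ell)}$.

Finally, $h_j=O(\ell)$ wherever the profile is not constant. Hence
$$\prod_jt_j^{k_j}\Big/\prod_{i=1}^mt_i=\prod_j(t_j/t_{j+1})^{h_j+1}=e^{O(\ell wm)}=e^{o(m)}.$$
Multiply the contributions; the terms $b_0\nu$ cancel. As $\delta$ is arbitrary, this proves the case $h=0$.

For $h>0$, start from a stage with $m-h$ vertices, and add two nonhanging singletons at each of the next $h$ steps. Each step has weight at least $c(wy^m)^2$. Since $f_1'(s)=s+O(1)$ for $s\ge1$, we also have $\Phi^1_m/\Phi^1_{m-h}=(wy^m)^he^{O(h)}$. This gives the bound.

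For all CGs, take $\nu=\lfloor T(b_0)/w\rfloor$, use $U(b_0z)/w$ for batch $0$, and omit both exclusions. □

LEMMA 5.7. *Let $L$ be large and $w$ small. Given any $m$-stage with $m\ge M$ and height at most $H$, all later batches are generic with probability at least $\frac12\exp\{-Ce^{-L/9}/w\}$.*

PROOF. We first bound the heights. In comparing segments of the walk with the same length and endpoints, we may replace $\pi(h,k)$ by $p^{-k}\pi(h,k)$. Since $P_{k+1}\le\min\{1,(k+1)^{k-1}p^k\}$,
$$p^{-k}\pi(h,k)\le\big(e\,y^{-h}\min\{1,1/(pk)\}\big)^k.$$
Put $D_0=\lceil600/p\rceil$. If the step ends at height at least $D_0$, then $h$ or $k$ is at least $D_0/2$, and this bound is at most $100^{-k}$.

Suppose that $h_j\ge D\ge3D_0$. Consider the segment from the last height below $D_0$ before $j$ to the first height $D_0$ after $j$. It has length $\ell\ge D-D_0$, and its batches contain $K\ge\ell$ vertices. For given endpoints, all such segments together have weight at most $4^K100^{-K}\le25^{-\ell}$.

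Compare them with the segment that descends to $0$, stays there, and then rises by $D_0$ batches of size $2$. Its weight is at least $y^{-D_0^2}=e^{-O(1/w)}$. Summing over $\ell$ and the starting time gives
$$\mathbb P(h_j\ge D\mid\text{stage})\le e^{C/w-D}.$$
After enlarging $C$, this holds for all $D$. So with probability at least $1/2$, we have $h_j\le C/w+2\log j$ for all $j\ge m$.

Fix such a walk and expose the sets $\mathrm{pa}(v)\setminus\{v_j\}$ one at a time. For batch $j$ put $s=p(j-1)$, so that $k_j=O(s/p)$. Accept a set if its size lies in $[s/2,2s]$, it differs from $\mathrm{pa}(v_j)$, and it is incomparable with the sets already accepted in its batch. By Chernoff's bound, the conditional probability of rejection is at most
$$2e^{-s/8}+e^{-s}+2k_j\,2^{2s}p^{s/2}\le4e^{-s/8}=:\eta_j.$$
Hence all sets are accepted with probability at least $\exp\{-2\sum k_j\eta_j\}$. Since $k_j=1+h_j-h_{j-1}$, summation by parts gives
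$$\sum_{j\ge m}k_j\eta_j\le\sum_{j\ge m}(1+ph_j)\eta_j=O(e^{-L/9}/w).\qquad\square$$

THEOREM 5.1. *If $w\to0$ and $nw\to\lambda\in(0,\infty]$, then $w\log r_n(w)\to-\gamma(\lambda)$.*

PROOF. For finite $\lambda$, apply Lemmas 5.5(a) and 5.6 with $m=n$ and $h=0$.

Let $\lambda=\infty$. Every CG stops at some $(m,h)$. By Lemma 5.3, for $m\ge M$,
$$\Phi^1_m/\Phi^0_m=\exp\{-(\gamma(\infty)+O(e^{-L}))/\omega\}.$$
Let $\Delta_m$ denote a quantity of the form
$$O\big((\varepsilon+e^{-L/9})/w\big)+o(m)-c\varepsilon(m-M).$$

By Lemmas 5.5(b) and 5.6, the reduced stages that stop at $(m,h)$ weigh at most $e^{-\gamma(\infty)/\omega+\Delta_m}$ times as much as all $m$-stages of height $h$. Multiply by $Z(m,h)$ and sum, to obtain
$$E_n\le N_n\,e^{-\gamma(\infty)/\omega}\sum_{m\ge M,\,h\le H}e^{\Delta_m}.$$

By the same lemmas, all stages that stop at $(m,h)$ weigh at most $e^{\gamma(\infty)/\omega+\Delta_m}$ times as much as the safe $m$-stages of height $h$. By Lemma 5.7 and (4.2), a fraction at least $\frac12\exp\{-Ce^{-L/9}/w\}$ of the completions of a safe stage are essential. Thus
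$$N_n\le E_n\,e^{\gamma(\infty)/\omega}\sum_{m\ge M,\,h\le H}e^{\Delta_m}.$$

For fixed $L$ and $\varepsilon$, the term $-c\varepsilon(m-M)$ absorbs the growth of $o(m)$ beyond $M$. Both sums are therefore at most $\exp\{(O(\varepsilon+e^{-L/9})+o(1))/w\}$. Let $w\to0$, then $\varepsilon\to0$ and $L\to\infty$. □

Let $r_n^{\mathrm{ADG}}(w)$ be the weighted ratio of ADG Markov equivalence classes to ADGs. Let $s_0=0.7968\ldots$ be the positive root of $s=1-e^{-2s}$.

THEOREM 5.2. *If $w\to0$ and $nw\ge1$, then*
$$w\log r_n^{\mathrm{ADG}}(w)\to-\tfrac12s_0(1-s_0)=-0.0809\ldots.$$

PROOF. Repeat the preceding argument with only singleton blocks, apart from the forest $F$ when classes are counted. Every ADG class has a reduced CG of this kind. Conversely, every such CG is equivalent to an ADG by Lemma 3.1(a). No cores occur, so R2 may be replaced by $b\le x\le1$.

For ADGs, $\Psi=x$ and $\lambda_c=1$; batch $0$ in Lemma 5.6 consists of $\lfloor b_0/w\rfloor$ isolated vertices. For classes, $\Psi=x-b^2/2$ and $\lambda_c=s_0$. In both cases the profile for $\lambda\ge\lambda_c$ is $b(s)=e^{-\max(s,\lambda_c)}$. It satisfies R1, and $x=1$ beyond $\lambda_c$. For $\lambda\ge1$, formula (5.4) gives
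$$f_0=\lambda+\tfrac12\lambda^2+\tfrac12,\qquad f_1=f_0-\tfrac12s_0(1-s_0).$$
If $n\omega$ is slightly below $1$, use the constant profile $b=\lambda e^{-\lambda}$ for ADGs and continuity.

In Lemma 5.7 the step weight becomes $p^ky^{-kh-\binom k2}/k!\le\pi(h,k)$. The comparison segment still has weight $e^{-O(1/w)}$. The proof of Theorem 5.1 now applies. □

The number of sparse ADGs itself is known more precisely [5]. The new part of Theorem 5.2 is the comparison with the number of classes.

**6. The ratio for dense chain graphs.** For $s>0$, put $q=e^{-s}$ and let $\zeta(s)$ be the positive root of $e^z-e^{qz}=1$. This root decreases from $\infty$ to $\log2$. It is at most $1/(1-q)$, and it equals $\log2+O(q)$ as $q\to0$. Hence
$$\beta(\lambda)=\int_0^\lambda\log\frac{\zeta(s)}{\log2}\,ds$$
is positive and finite for $0<\lambda\le\infty$.

THEOREM 6.1. *If $w\to\infty$ and $n/w\to\lambda\in(0,\infty]$, then $w^{-1}\log r_n(w)\to-\beta(\lambda)$. If $n\to\infty$ and $w/n\to\infty$, then $r_n(w)^{1/n}\to0$.*

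PROOF. All weights in this proof are normalized. Call an excursion *plain* if it is one complete block. Call it *full* if, in addition, each of its vertices has all vertices of earlier excursions as parents.

After position $a\ge1$, the plain excursions of length $\ell$ have weight $p^{\binom\ell2}(1-y^{-\ell})/\ell!$, and the full ones have weight $p^{a\ell+\binom\ell2}/\ell!$. Moreover,
$$i_\ell\le\frac1{\ell!}+\sum_{k<\ell}\frac{4^\ell y^{k-\ell}}{k!}.$$
So $I(z)$ and the generating function of plain excursions both tend to $e^z-1$, locally uniformly, and $\rho\to\log2$. The generating function of full excursions is $e^{qz}-1+o(1)$, uniformly in $a$, where $q=e^{-a/w}$.

Fix a large $L$, with $L>\lambda$ if $\lambda$ is finite, and put $M=\min(n,\lfloor Lw\rfloor)$.

*Upper bound.* Choose from each class a member with the most lines. In it, no plain excursion is followed by a full one, since the arrows between them could be replaced by lines without changing a triplex or creating a semi-directed cycle.

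Attach each full excursion, other than an initial one, to its predecessor, which is not plain. The resulting pieces that start after position $a\ge1$ have generating function at most $e^z-e^{qz}+o(1)$.

Fix a large $R$. For $i\le M$ put $z_i=\min\{R,(1-\varepsilon)\zeta(i/w)\}$, and put $z_i=z_M$ for $i>M$. Choose $\varepsilon$ so small that $z_M\ge\rho$ for large $w$, and give position $i$ the factor $z_i$. The pieces that start after a given position $a$, with $1\le a<M$, then have total weight at most $1-\varepsilon/2$. The first piece has bounded weight.

Hence the sequences of pieces that stop on first reaching position $M$ or beyond have bounded total weight. By Lemma 4.2(a),
$$r_n(w)\le C_{R,\varepsilon}\prod_{i\le M}(\rho/z_i).$$
Taking $R\to\infty$, $\varepsilon\to0$ and $L\to\infty$ gives the required upper bound. If $w/n\to\infty$, then eventually $z_i=R$ for all $i$, which proves the second assertion.

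*Lower bound.* We construct safe stages by adding blocks one after another. The *gap* of a vertex is the set of vertices of earlier blocks that are not its parents.

Begin with four isolated vertices. After each position $a$ with $4\le a\le\varepsilon w$, add a singleton whose gap is one vertex other than $v_a$ and differs from the gap of $v_a$. This step has weight at least $ca/w$. Together these steps cost a factor $\exp\{-O(\varepsilon w\log(1/\varepsilon))\}$.

Fix $K$, and continue with *units* of at most $K$ vertices. A unit after position $a$ is a nonempty complete block followed by a possibly empty full block. The gaps in its first block must

- be nonempty and pairwise disjoint;
- avoid the last $K$ positions;
- differ from the gap of $v_a$.

The first block is then prime, and neither block hangs from its predecessor. Uniformly in the past and in $a\le Lw$, the units with $\ell$ vertices have weight
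$$\sum_{k=1}^\ell\frac{(1-q)^kq^{\ell-k}}{k!\,(\ell-k)!}+o(1)=\frac{1-q^\ell}{\ell!}+o(1).$$
Distinct sequences of units give distinct graphs. The sequences that exactly fill $K$ consecutive positions have weight
$$[z^K]\,(1-e^z+e^{qz})^{-1}+o(1)\ge c_\varepsilon\,\zeta(a/w)^{-K},$$
by the renewal theorem used in Lemma 4.2. Fill as many such windows as fit below position $M$, and finish with between $1$ and $K$ singleton units. The result is a safe $M$-stage of height $0$.

If $M<n$, Lemma 4.2(b) shows that all later batches are generic with probability at least
$$\prod_{a\ge M}(1-C\eta^a)\ge\exp\{-Cwe^{-L/2}\}.$$
Multiply these factors by $u_{n-M}/\hat N_n\ge c\rho^M$, and use (4.2). Letting $w\to\infty$, then $K\to\infty$, $\varepsilon\to0$ and $L\to\infty$ gives the matching lower bound. □

**7. Consequences and open questions.**

COROLLARY 7.1. *There are absolute constants $c,C>0$ such that, for $n\ge2$ and $1/n\le w\le n$,*
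$$c\,(w+1/w)\le\log(1/r_n(w))\le C\,(w+1/w).$$
*For any positive sequence $w=w_n$, we have $r_n(w)^{1/n}\to0$ iff $w/n\to\infty$.*

PROOF. For bounded $n$, the first claim follows by compactness. Otherwise, every sequence of pairs $(n,w)$ in this range has a subsequence covered by Theorem 4.1, 5.1 or 6.1.

The same argument gives $\log(1/r_n)=O(n)$ when $1/n\le w=O(n)$. For $w\le1/n$, use $E_n\ge y^{\binom n2}$ and $N_n\le(1+3w)^{\binom n2}$. Theorem 6.1 completes the proof. □

COROLLARY 7.2. *Under the hypotheses of Theorem 5.1, a CG drawn from $\mathbb P$ has a class of size at least $\exp\{(\gamma(\lambda)-o(1))/w\}$ with probability tending to one. Under those of Theorem 5.2, the same holds for a random ADG with edge weight $w$, with the constant $s_0(1-s_0)/2$.*

PROOF. The ratio is the expected reciprocal of the class size. Apply Markov's inequality. □

COROLLARY 7.3. *An exactly uniform AMP essential graph on $[n]$ can be generated in expected polynomial time.*

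PROOF. Take $w=1$. Draw the walk in (4.1) by dynamic programming over time and height. Then draw the labels and edges as in Lemma 4.1, obtaining the connected graphs by rejection. This gives a uniform CG.

Accept it if it equals its essential graph, which can be constructed in polynomial time ([2], Section 6). By Theorem 4.1, the expected number of trials is bounded. □

The following questions are not settled here.

1. Can $E_n$ be computed in polynomial time? Identity (3.1) reduces this to counting prime blocks.
2. What is the value of $r(1)$? Theorem 4.1 gives no closed form.
3. What is the ratio when the number of edges is prescribed exactly?
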